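# An Invariant Task Need Not Have an Efficient Invariant Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

On an invariant task, every predictor is matched or beaten by an invariant one, namely its orbit average. We ask whether this remains true when predictors must be efficiently computable, and show under cryptographic assumptions that it does not. We construct an invariant task, with a cyclic group $\mathcal G$ acting efficiently, on which a polynomial-time predictor has risk $o(1)$, while no invariant circuit of size $|\mathcal G|^c$ improves on a constant by more than $o(1)$. The bound covers all circuits, whatever their architecture and however they were trained.

The obstruction extends to approximate invariance. Every useful predictor of size $s\le|\mathcal G|^c$ has a non-invariant component of norm at least $s^{-O(1)}$, which test-time augmentation matches up to the exponent. We assume subexponentially secure indistinguishability obfuscation and one-way functions, and exponential hardness of the decisional Diffie–Hellman problem. The ordinary Diffie–Hellman assumption suffices for a superpolynomial separation.

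## 1 Introduction

### 1.1 Motivation

Let a finite group $\mathcal G$ act on a set $\mathcal X$. A *task* is a random pair $(X,Y)$ in $\mathcal X\times[0,1]$. It is *invariant* if $(gX,Y)$ has the same distribution as $(X,Y)$ for every $g\in\mathcal G$. Write $\mu$ for the law of $X$, and for a predictor $f$ put
$$
R[f]=\mathbb E\big[(f(X)-Y)^2\big],\qquad \mathcal Of(x)=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}f(gx),\qquad f^\perp=f-\mathcal Of .
$$
The case for invariance made in Elesedy's thesis [1, Lemma 3.12], following joint work with Zaidi [2], rests on the identity
$$
R[f]=R[\mathcal Of]+\|f^\perp\|_\mu^2, \tag{1.1}
$$
which holds on every invariant task. The last term is the *generalisation gap*. The identity says that nothing is lost by restricting attention to invariant predictors.

This argument takes no account of the cost of evaluating a predictor. The thesis studies two routes to invariance, averaging over each orbit and choosing a representative of each orbit [1, Chapters 3 and 6, Section 7.1]. Either can be expensive. That alone proves little, because we do not need $\mathcal Of$ itself. Any invariant function with comparable risk would do, however it is computed.

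**Question.** Suppose that an invariant task is solved by a small circuit. Is it also solved, even roughly, by a small circuit that computes an invariant function?

There are reasons to expect so. A short Monte Carlo sum approximates $\mathcal Of$ uniformly, and rounding it often gives exact invariance, sometimes even when orbit representatives are hard to compute (Section 3). In Sobolev regression on manifolds, exact invariance is available in polynomial time at the usual statistical rate [5].

### 1.2 Overview

Theorem 5.1 answers the question in the negative, under the assumptions of Section 1.3. For a size parameter $n$ we construct an invariant task with binary labels, on which the constant $1/2$ has risk $1/4$ and an efficient predictor has risk at most $1/n$. Call $h$ *useful* if $R[h]\le 1/4-1/n$. There are constants $c,C>0$ such that, whenever $n^C\le s\le|\mathcal G|^c$,
$$
s^{-C}\ \le\ \min\big\{\|h^\perp\|_\mu^2:\ h\text{ is useful and has size at most }s\big\}\ \le\ \frac{n^C}{s}.
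$$
So the generalisation gap falls only polynomially with computation. Closing it costs a fixed power of the price of summing over the whole group. Moreover, every efficient invariant feature map erases the label, even for a readout of unlimited power (Corollary 5.4).

The construction, in Section 4, joins an orbit with label 0 to an orbit with label 1 by a long path of orbits. An invariant classifier that separates the ends must switch value somewhere on the path, and bisection finds such a place. We build two parallel paths that cannot be told apart efficiently, so the classifier must switch at the same place, and in the same direction, on both. But at every place, on at least one of the paths, the two neighbouring orbits are isomorphic, and obfuscation hides which of them comes first.

For a quantitative bound, the path must be long enough to defeat the predictor but short enough that each orbit has noticeable mass. Section 5 combines paths of many lengths in one task, in such a way that a useful predictor can ignore none of them.

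### 1.3 Preliminaries

#### Circuits

All objects depend on $n$, which is a sufficiently large power of two. Inputs and group elements are strings of length $n^{O(1)}$. *Efficient* means polynomial time, given descriptions of the groups $\mathbb H_j$ below. Samplers may draw uniform integers from any range.

Circuits are Boolean with fan-in two, and their size includes input and output wires. The output of a *predictor* is read as a binary fraction in $[0,1]$. This range is no restriction. For $G$ uniform on $\mathcal G$ and independent of $X$,
$$
\|h^\perp\|_\mu^2=\tfrac12\,\mathbb E\big[(h(GX)-h(X))^2\big], \tag{1.2}
$$
so clipping increases neither $R[h]$ nor $\|h^\perp\|_\mu$.

The *advantage* of a circuit in distinguishing two distributions is the absolute difference of its acceptance probabilities. Bounds on advantage extend to randomised circuits by fixing their coins.

#### Obfuscation

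**Assumption 1.** There are a constant $c_0>0$ and efficient randomised algorithms, with security parameter $\kappa$, that provide (a) and (b) below. All lengths, and the sizes of the circuits in (a), are bounded by an arbitrary fixed polynomial in $\kappa$. *Indistinguishable* means that, for large $\kappa$, circuits of size $2^{\kappa^{c_0}}$ have advantage at most $2^{-\kappa^{c_0}}$.

(a) *Indistinguishability obfuscation.* For a circuit $\Phi$, the circuit $\mathsf{iO}(\Phi)$ always computes the same function as $\Phi$. If $\Phi$ and $\Phi'$ have the same size and compute the same function, then $\mathsf{iO}(\Phi)$ and $\mathsf{iO}(\Phi')$ are indistinguishable.

(b) *Puncturable pseudorandom functions.* For any input and output lengths there is a keyed function $F_K$. From $K$ and a set $S$ of at most two inputs one can derive a key $K\{S\}$ that evaluates $F_K$ outside $S$. For fixed $S$ and random $K$, the pair $(K\{S\},(F_K(v))_{v\in S})$ is indistinguishable from $K\{S\}$ together with independent uniform strings.

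See [16] for a construction of (a). Part (b) follows from subexponentially secure one-way functions, see [17].

#### Diffie–Hellman Groups

For $j=1,2,4,\dots$ let $\mathbb H_j$ be a cyclic group with generator $\gamma=\gamma_j$ and prime order $p_j$, the $p_j$ being distinct. Elements have unique $j$-bit encodings, and multiplication and membership are efficient. Let $\epsilon_j(s)$ be the largest advantage of a circuit of size at most $s$ in distinguishing $(\gamma^a,\gamma^r,\gamma^{ar})$, for uniform $a,r$, from a uniform element of $\mathbb H_j^3$.

**Assumption 2.** There is $c_1>0$ such that $\epsilon_j(2^{c_1j})\le2^{-c_1j}$ for all large $j$.

This is the exponential decisional Diffie–Hellman (DDH) assumption, used for instance in [22] and believed to hold for suitable elliptic curves. *Ordinary DDH* asks only that $\epsilon_j(j^k)\le j^{-k}$ for every $k$ and all large $j$.

For $u=\gamma^a$, the group $\mathbb Z_{p_j}$ acts freely on $\mathbb H_j^2$ by
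$$
g\cdot(w',w'')=(w'\gamma^g,\;w''u^g).
$$
For $i\in\{0,1\}$, let $W_i$ be the orbit of $w_i=(1,\gamma^i)$. The two orbits are disjoint. Given $a$, membership is easy to test, since $(w',w'')\in W_i$ exactly when $w''=\gamma^i(w')^a$.

Without $a$ the orbits look alike. Draw $u$ uniformly and then $w$ uniformly from $W_i$. Comparing each case with a uniform triple shows that a circuit of size $s$, given $(u,w)$, distinguishes $i=0$ from $i=1$ with advantage at most
$$
2\epsilon_j\big(s+j^{O(1)}\big). \tag{1.3}
$$
This is the usual security argument for ElGamal encryption.

## 2 Related Literature

### 2.1 The Cost of Symmetry

The closest work is by Tahmasebi and Weber [3]. They study linear schemes $f\mapsto\sum_g\omega(g)f(g^{-1}\,\cdot)$ whose weights do not depend on the input. On rich enough function classes, exact invariance needs $|\mathcal G|$ terms, while approximate invariance needs $O(\log|\mathcal G|/\varepsilon)$. The approximate side is developed further in [4]. Their separation is unconditional and holds for every finite group, but it constrains only these schemes. It applies even to sets under permutation, where sorting makes exact invariance cheap. Ours is conditional and concerns one family of actions, but it constrains every predictor. We know of no earlier lower bound of this kind.

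Other results also address particular methods. Frame averaging [8] is equivalent to averaging over sets of canonical forms [9], and canonicalisation can force discontinuity [10]. There are lower bounds for circuits and networks whose *architecture* is symmetric [11, 12], and for computing canonical forms and complete invariants [13]. None of these excludes an unstructured circuit that computes one useful invariant.

Soleymani et al. [5, 6] give efficient algorithms for learning with exact invariances. Kiani et al. [7] show that learning can remain hard in spite of symmetry. Our task is easy until invariance is imposed.

Cryptography has been used to show that other desirable properties have a computational price, including adversarial robustness [14] and replicability [15]. The latter work also uses re-randomisable encryption.

### 2.2 Cryptographic Techniques

We borrow three ideas.

- The encoding (4.1) is the puncturable deterministic encryption of Sahai and Waters [17] and Waters [18]. Hiding a permutation inside an obfuscated program one transposition at a time is the method of Shmueli and Zhandry [19]. Lemma 4.1 is an application of these techniques, and we prove it in full.
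- Locating a jump along a sequence of thresholds comes from traitor tracing [20, 21].
- Using Diffie–Hellman groups of many sizes at once, so that one of them suits the adversary, comes from Zhandry's extremely lossy functions [22].

## 3 Warm Up: When Invariance is Cheap

### Summary

We record some elementary upper bounds. They show what a counterexample has to overcome, and why it needs an unproved assumption.

### 3.1 Sampling and Cross-Sections

For $g_1,\dots,g_m\in\mathcal G$, with $m$ a power of two, write $\hat f(x)=\frac1m\sum_kf(g_kx)$. This is test-time augmentation. A *cross-section projection* is an invariant map $\pi$ with $\pi(x)\in\mathcal Gx$.

**Proposition 3.1.** Consider an invariant task and a predictor $f$.

(a) Some choice of $g_1,\dots,g_m$ gives $\|\hat f^\perp\|_\mu^2\le\|f^\perp\|_\mu^2/m$ and $R[\hat f]\le R[f]$.

(b) For any cross-section projection $\pi$, some choice gives $R[\hat f\circ\pi]\le R[\mathcal Of]+\|f^\perp\|_\mu^2/m$.

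*Proof.* Draw the $g_k$ independently and uniformly. At each $x$, both $\hat f(x)$ and $\hat f(\pi(x))$ have mean $\mathcal Of(x)$, and their variance is $1/m$ times the variance of $f$ on $\mathcal Gx$. The latter integrates to $\|f^\perp\|_\mu^2$. Hence the bound in (b) holds in expectation. For (a), note also that $\mathcal O\hat f=\mathcal Of$ and apply (1.1). ∎

If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then for any efficient action the lexicographically least point of an orbit can be found by a polynomial-size circuit. Part (b) would then answer our question positively. An unconditional counterexample would therefore prove $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

### 3.2 Rounding

By Hoeffding's inequality and a union bound, some choice of $m=O(\varepsilon^{-2}\log(2|\mathcal X|))$ elements gives $|\hat f-\mathcal Of|\le\varepsilon$ everywhere. Fix such a choice. If the values of $\mathcal Of$ avoid $[\theta-\varepsilon,\theta+\varepsilon]$, then $\mathbb 1\{\hat f>\theta\}$ is exactly invariant. In a counterexample, $\mathcal Of$ must therefore pass from one label to the other in very small steps.

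It is also not enough for cross-sections to be hard to compute.

**Example 3.2.** Let $\mathcal X=\{(u,w):w\in W_0\cup W_1\}$, with the action of Section 1.3. Under DDH there is no efficient cross-section projection, by (1.3). Nevertheless, any $f$ can be made invariant cheaply.

Put $y_i=\hat f(u,w_i)$. If $|y_0-y_1|\le4\varepsilon$, output $y_0$. Otherwise output whichever $y_i$ is nearer to $\hat f(u,w)$. Since $|\hat f(u,w)-y_i|\le2\varepsilon$ for $w\in W_i$, this rule is exactly invariant. It is within $5\varepsilon$ of $\mathcal Of$ everywhere.

**Remark 3.3.** A separation would be easy if $\mu$ were not required to be invariant. For $X=(u,w_Y)$ with $Y$ a uniform bit, the label can be read off the input, yet an invariant predictor of it would violate (1.3). This says nothing about (1.1), whose hypothesis fails. On an invariant task, an accurate predictor is already accurate on randomly transformed inputs.

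## 4 Paths of Orbits

### Summary

We construct an action of $\mathbb Z_{p_j}$ with two parallel paths of orbits. Theorem 4.2 shows that a small circuit separating the ends of a path must break invariance somewhere on the paths. The scale $j\le n$ is fixed throughout, and we write $\mathbb H=\mathbb H_j$, $p=p_j$ and $T=4^j$.

### 4.1 Construction

Using the encodings, regard $\mathbb H^2$ as a subset of $\{0,\dots,T-1\}$. The set of *states* is
$$
M=\{0,\dots,T\}\times\mathbb H^2\subset\{0,1\}^{4j+1}.
$$
Given $u\in\mathbb H$, define an action and a bit on states by
$$
g\cdot(t,w)=(t,g\cdot w),\qquad \beta(t,w)=\mathbb 1\{w<t\}.
$$
We call $t$ the *level*. The bit is identically 0 on level 0 and identically 1 on level $T$. Between levels $t$ and $t+1$ it changes only at $w=t$.

Set $\eta=2^{-10n}$. Choose $\kappa=n^{O(1)}$ so that, in Assumption 1, circuits of size $1/\eta$ have advantage at most $\eta$. Take puncturable functions $F_1:\{0,1\}^{4j+1}\to\{0,1\}^{20n}$ and $F_2:\{0,1\}^{20n}\to\{0,1\}^{4j+1}$ with independent keys $K_1,K_2$, and set
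$$
\mathsf{Enc}(v)=\big(F_1(v),\;F_2(F_1(v))\oplus v\big). \tag{4.1}
$$
This map is injective for all keys. Its inverse $\mathsf{Dec}(\alpha,y)$ computes $v=y\oplus F_2(\alpha)$, and returns $v$ if $F_1(v)=\alpha$ and the failure symbol $\bot$ otherwise.

Let $\Phi[\mathsf{Enc},\mathsf{Dec}]$ be a circuit computing
$$
(c,g)\mapsto\big(\mathsf{Enc}(g\cdot\mathsf{Dec}(c)),\;\beta(\mathsf{Dec}(c))\big)
$$
when $\mathsf{Dec}(c)\in M$, and $\bot$ otherwise. It uses $u$ but not the exponent $a$. Every circuit that we obfuscate, here or in Section 4.3, is first padded to one fixed polynomial size.

A random *instance* consists of $u=\gamma^a$ with $a$ uniform, random keys $K_1,K_2$, and the program $P=\mathsf{iO}(\Phi[\mathsf{Enc},\mathsf{Dec}])$. It determines $2(T+1)$ sets
$$
\Omega_{t,i}=\{(P,\mathsf{Enc}(t,w)):w\in W_i\},\qquad 0\le t\le T,\quad i\in\{0,1\}.
$$
Let $\mathcal X_j$ be the union of these sets over all instances. Writing $P_1,P_2$ for the two outputs of $P$, define
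$$
g\cdot(P,c)=(P,P_1(c,g)),\qquad f_j(P,c)=P_2(c,0).
$$
Both maps are efficient and need no secret. Since $P$ computes exactly the same function as $\Phi$, the first map is a free action of $\mathbb Z_p$ on $\mathcal X_j$, and each $\Omega_{t,i}$ is an orbit.

We use three random points, all drawn from one random instance:

- $X_j^0$ is uniform on $\Omega_{0,0}$, where $f_j$ is identically 0;
- $X_j^1$ is uniform on $\Omega_{T,0}$, where $f_j$ is identically 1;
- $X_j^*$ is uniform on the union of all $2(T+1)$ orbits.

### 4.2 Separating the Ends Breaks Invariance

Suppose that the integer $t<T$ does not belong to $W_i$. Let $\Gamma_{t,i}$ exchange $(t,w)$ with $(t+1,w)$ for every $w\in W_i$, and fix all other strings and $\bot$. This involution preserves $M$ and commutes with the action. It also preserves $\beta$, because no $w\in W_i$ equals $t$. The next lemma says that the program does not reveal which of the two exchanged orbits is which.

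**Lemma 4.1.** Fix $a$, and fix $t<T$ and $i$ with $t\notin W_i$. Every oracle circuit $A$ of size at most $2^{3n}$ satisfies
$$
\Big|\,\mathbb P\big[A^{\mathsf{Enc}}(P)=1\big]-\mathbb P\big[A^{\mathsf{Enc}\circ\Gamma_{t,i}}(P)=1\big]\Big|\le18T\eta .
$$

The proof is in Section 4.3.

**Theorem 4.2.** Under Assumption 1 there is a constant $C_0\ge1$ with the following property. Let $h:\mathcal X_j\to\{0,1\}$ be a circuit of size $s\le4^n$. Let $\mathsf{Bad}$ be the event, over the instance, that $h$ is non-constant on some $\Omega_{t,i}$. Then
$$
\mathbb P\big[h(X_j^0)\ne h(X_j^1)\big]\le7\,\mathbb P[\mathsf{Bad}]+6\epsilon_j(n^{C_0}s)+2^{-n}.
$$

*Proof.* Put $h_i(t)=h(P,\mathsf{Enc}(t,w_i))$. *Search $i$* is the following deterministic procedure. Probe $h_i$ at $0$ and $T$, and stop without output if the values agree. Otherwise bisect, always keeping an interval at whose endpoints $h_i$ differs. After $2j$ further probes this returns a level $t$ with $h_i(t)\ne h_i(t+1)$, and both $t$ and $t+1$ have been probed.

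Let $\mathsf{Diff}$ be the event that at least one of the two searches probes a level $t$ with $h_0(t)\ne h_1(t)$.

**Obfuscation forces the paths to differ.** Condition on $a$. For each $t<T$ choose $i=i(t)$ with $t\notin W_i$, which is possible because $W_0$ and $W_1$ are disjoint. Put $i'=1-i$ and define two events.

- $A_t$: search $i'$ returns $t$, and $(h_i(t),h_i(t+1))=(h_{i'}(t),h_{i'}(t+1))$.
- $A'_t$: search $i'$ returns $t$, and $(h_i(t+1),h_i(t))=(h_{i'}(t),h_{i'}(t+1))$.

Given $P$ and an oracle for $\mathsf{Enc}$, a circuit of size $sn^{O(1)}\le2^{3n}$ decides $A_t$. Replacing the oracle by $\mathsf{Enc}\circ\Gamma_{t,i}$ leaves $h_{i'}$ unchanged and exchanges $h_i(t)$ with $h_i(t+1)$. The same circuit then decides $A'_t$. By Lemma 4.1,
$$
\mathbb P[A_t]\le\mathbb P[A'_t]+18T\eta .
$$

On $A'_t$ we have $h_i(t)=h_{i'}(t+1)\ne h_{i'}(t)$, and $t$ was probed. So $A'_t\subseteq\mathsf{Diff}$. Each search returns at most one level, so at most two of the events $A'_t$ occur together. Therefore $\sum_t\mathbb P[A'_t]\le2\,\mathbb P[\mathsf{Diff}]$.

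If $h_0(0)\ne h_0(T)$ and $\mathsf{Diff}$ fails, the two searches make the same probes and see the same values. They return a common level $t$, and $A_t$ occurs. Summing over $t$ and averaging over $a$ gives
$$
\mathbb P[h_0(0)\ne h_0(T)]\le3\,\mathbb P[\mathsf{Diff}]+18T^2\eta\le3\,\mathbb P[\mathsf{Diff}]+2^{-n}. \tag{4.2}
$$

**Invariance and DDH force the paths to agree.** Suppose we are given $(u,w)$, with $w$ uniform in $W_b$ for an unknown uniform bit $b$. Sample the keys and $P$, which does not require $a$. Run both searches, evaluating both $h_0$ and $h_1$ at every probe.

If $\mathsf{Diff}$ fails, guess $b$ at random. Otherwise take the first probed level $t$ with $h_0(t)\ne h_1(t)$, and output the unique $i$ for which
$$
h_i(t)=h(P,\mathsf{Enc}(t,w)).
$$
Outside $\mathsf{Bad}$, the right-hand side equals $h_b(t)$. The guess is therefore correct with probability at least
$$
\tfrac12\big(1-\mathbb P[\mathsf{Diff}]\big)+\mathbb P[\mathsf{Diff}]-\mathbb P[\mathsf{Bad}].
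$$
So its advantage is at least $\mathbb P[\mathsf{Diff}]-2\,\mathbb P[\mathsf{Bad}]$. The procedure has size $sn^{O(1)}$, and (1.3) gives
$$
\mathbb P[\mathsf{Diff}]\le2\,\mathbb P[\mathsf{Bad}]+2\epsilon_j(n^{C_0}s). \tag{4.3}
$$

Finally, outside $\mathsf{Bad}$ we have $h(X_j^0)=h_0(0)$ and $h(X_j^1)=h_0(T)$. Combining this with (4.2) and (4.3) proves the theorem. ∎

The two halves of the proof have different losses. The first pays a factor $T^2$, which is harmless because $\kappa$ can be taken large. The second uses only $O(j)$ evaluations of $h$. This is essential, since a reduction that visited every level would have time to break DDH by exhaustive search.

### 4.3 Proof of Lemma 4.1

Every distinguisher below has size at most $2^{4n+1}n^{O(1)}\le1/\eta$, so Assumption 1 applies to it.

**One transposition.** Let $\tau$ exchange two fixed strings $v_0\ne v_1$. Put $\alpha_b=F_1(v_b)$ and $c_b=\mathsf{Enc}(v_b)$, and let
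$$
V=\big(K_1\{v_0,v_1\},\;K_2\{\alpha_0,\alpha_1\},\;c_0,\;c_1\big).
$$
Let $V'$ be $V$ with its last two entries exchanged. Let $V^*$ have the same form as $V$, but with $c_0,c_1$ independent and uniform, and with $K_2$ punctured at the set of their first components.

To pass from $V$ to $V^*$, first replace $\alpha_0,\alpha_1$ by uniform strings, using the security of $F_1$. They are then independent of $K_2$, and distinct except with probability $2^{-20n}$. Next replace $F_2(\alpha_0),F_2(\alpha_1)$ by uniform strings, using the security of $F_2$. The advantage in distinguishing $V$ from $V^*$ is thus at most $3\eta$. The law of $V^*$ is symmetric in its last two entries, so the advantage in distinguishing $V$ from $V'$ is at most $6\eta$.

Call $V$ *good* if $\alpha_0\ne\alpha_1$ and $F_1(v)\notin\{\alpha_0,\alpha_1\}$ for every $v\notin\{v_0,v_1\}$. This can be checked from $V$ by enumeration. For $V^*$ it fails with probability at most $2^{4n+3-20n}\le\eta$. Hence $V$ is good except with probability $4\eta$.

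We build two circuits from $V$ alone. The circuit $\mathsf{Enc}_V$ sends $v_b$ to $c_b$, and on other inputs evaluates (4.1) with the punctured keys. The circuit $\mathsf{Dec}_V$ treats an input $c=(\alpha,y)$ as follows.

1. If $c=c_b$, return $v_b$.
2. Otherwise, if $\alpha\in\{\alpha_0,\alpha_1\}$, return $\bot$.
3. Otherwise compute $v=y\oplus F_2(\alpha)$. Return $v$ if $v\notin\{v_0,v_1\}$ and $F_1(v)=\alpha$, and return $\bot$ if not.

If $V$ is good, no punctured value is ever needed, and $c_0,c_1$ are the only encodings with first component in $\{\alpha_0,\alpha_1\}$. So, as functions,
$$
(\mathsf{Enc}_V,\mathsf{Dec}_V)=(\mathsf{Enc},\mathsf{Dec}),\qquad(\mathsf{Enc}_{V'},\mathsf{Dec}_{V'})=(\mathsf{Enc}\circ\tau,\;\tau\circ\mathsf{Dec}). \tag{4.4}
$$

**The whole involution.** For $0\le k\le T$, let $\Lambda_k$ exchange $(t,w)$ with $(t+1,w)$ for those $w\in W_i$ with $w<k$. With $a$ hard-wired, $\Lambda_k$ has a circuit of polynomial size. We have $\Lambda_0=\mathrm{id}$ and $\Lambda_T=\Gamma_{t,i}$. Let $\mathsf H_k$ be the experiment that runs $A$ with oracle $\mathsf{Enc}\circ\Lambda_k$ on the input
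$$
\mathsf{iO}\big(\Phi[\mathsf{Enc}\circ\Lambda_k,\;\Lambda_k\circ\mathsf{Dec}]\big).
$$

If $k\notin W_i$, then $\Lambda_{k+1}=\Lambda_k$. By Assumption 1(a), the acceptance probabilities of $\mathsf H_k$ and $\mathsf H_{k+1}$ differ by at most $\eta$.

Otherwise $\Lambda_{k+1}=\tau\Lambda_k=\Lambda_k\tau$ for a transposition $\tau$ that does not depend on the keys. We move from $\mathsf H_k$ to $\mathsf H_{k+1}$ in three steps.

1. Replace $(\mathsf{Enc},\mathsf{Dec})$ by $(\mathsf{Enc}_V,\mathsf{Dec}_V)$, in both the program and the oracle. Conditional on the keys and on a good $V$, the oracle is unchanged and the two circuits are equivalent, by (4.4). The acceptance probability changes by at most $\eta+4\eta$.
2. The experiment can now be run from $V$ alone. Replace $V$ by $V'$, at a cost of $6\eta$.
3. By (4.4), for good $V$ the oracle and circuit now compute the same functions as those of $\mathsf H_{k+1}$. Switching to the latter costs $\eta+4\eta$.

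Thus $\mathsf H_0$ and $\mathsf H_T$ differ by at most $16T\eta$.

The circuit obfuscated in $\mathsf H_0$ is equivalent to $\Phi[\mathsf{Enc},\mathsf{Dec}]$. So is the one in $\mathsf H_T$. Indeed, $\Gamma=\Gamma_{t,i}$ preserves $M$, and for $v\in M$,
$$
\mathsf{Enc}\big(\Gamma(g\cdot\Gamma v)\big)=\mathsf{Enc}(g\cdot v),\qquad\beta(\Gamma v)=\beta(v).
$$
We may therefore replace the input by $P$ in both experiments, at a cost of $\eta$ each. The total is $(16T+2)\eta\le18T\eta$. ∎

## 5 Implications for Generalisation

### Summary

We take one copy of the construction at each scale and let the label be the parity of their bits. A useful predictor must then respond to every scale, including one at which Theorem 4.2 forces a large generalisation gap.

### 5.1 The Task

Let $J=\{1,2,4,\dots,n\}$ and define
$$
\mathcal X=\prod_{j\in J}\mathcal X_j,\qquad\mathcal G=\prod_{j\in J}\mathbb Z_{p_j},\qquad f(x)=\bigoplus_{j\in J}f_j(x_j).
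$$
The coordinatewise action is free and efficient. The group is cyclic because the primes are distinct, and $|\mathcal G|\le4^n$.

Draw independent uniform bits $b_j$ and independent instances at all scales. Let $\mu_0$ be the law of $(X_j^{b_j})_{j\in J}$. For $j\in J$, let $\mu_j$ be the law obtained by replacing coordinate $j$ with $X_j^*$. The task is
$$
X\sim\mu=\Big(1-\frac1n\Big)\mu_0+\frac1{n|J|}\sum_{j\in J}\mu_j,\qquad Y=f(GX),
$$
where $G$ is uniform on $\mathcal G$ and independent of $X$.

The task can be sampled efficiently. It is invariant, because $\mu$ is a mixture of uniform distributions on orbits and $\mathbb P[Y=1\mid X]=\mathcal Of(X)$. The constant $1/2$ has risk $1/4$.

### 5.2 A Lower Bound on the Generalisation Gap

**Theorem 5.1.** Suppose that Assumption 1 holds. For all large $n$, the task above has the following properties.

(i) The efficient predictor $f$ has $R[f]\le1/n$.

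(ii) Under Assumption 2 there are constants $c,C>0$ such that every predictor $h$ of size $s\le2^{cn}$ with $R[h]\le\frac14-\frac1n$ satisfies
$$
R[h]-R[\mathcal Oh]=\|h^\perp\|_\mu^2\ \ge\ (ns)^{-C}.
$$
In particular, every invariant predictor of size at most $|\mathcal G|^{c/2}$ has risk greater than $\frac14-\frac1n$.

(iii) Under ordinary DDH, fix any $k\ge1$ and $\delta\in(0,1)$. For large $n$, every predictor $h$ of size at most $n^k$ with $R[h]\le\frac14-\frac1n$ satisfies $\|h^\perp\|_\mu^2\ge2^{-n^\delta}$.

To measure the response of $h$ to scale $j$, let $Z$ consist of the other coordinates, drawn as in $\mu_0$ and independently of scale $j$. Define
$$
\Delta_j(h)=\mathbb E\big|h(Z,X_j^0)-h(Z,X_j^1)\big|.
$$

**Proposition 5.2.** Let $C_1=C_0+1$. Under Assumption 1, for every $j\in J$ and every predictor $h$ of size $s\le2^n$,
$$
\Delta_j(h)\le28\,n\,8^j\,\|h^\perp\|_\mu+6\epsilon_j(n^{C_1}s)+2^{-n}.
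$$

*Proof.* For fixed $z$ and $\theta\in[0,1]$, set $h_{z,\theta}(x)=\mathbb 1\{h(z,x)>\theta\}$. The output of $h$ has at most $s$ bits, so $h_{z,\theta}$ has a circuit of size $O(s)\le ns$. Apply Theorem 4.2 to it, and average over $z=Z$ and a uniform $\theta$. The left-hand side becomes $\Delta_j(h)$. It remains to bound the average of $\mathbb P[\mathsf{Bad}]$.

Fix $z$ and the instance, and let $\sigma_{t,i}^2$ be the variance of $h(z,\cdot)$ on $\Omega_{t,i}$. This orbit has $p_j$ points, so the values of $h(z,\cdot)$ on it lie in an interval of length at most $\sqrt{2p_j}\,\sigma_{t,i}$. The event $\mathsf{Bad}$ requires $\theta$ to lie in one of these $2(T+1)$ intervals. By Jensen's inequality, with $(t,i)$ uniform,
$$
\mathbb P[\mathsf{Bad}]\le2(T+1)\sqrt{2p_j}\,\big(\mathbb E\sigma_{t,i}^2\big)^{1/2}\le4\cdot8^j\big(\mathbb E\sigma_{t,i}^2\big)^{1/2}.
$$
The function $\mathcal Oh(z,\cdot)$ is constant on $\Omega_{t,i}$, and a variance is at most the mean squared distance to any constant. Since $\mu\ge n^{-2}\mu_j$,
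$$
\mathbb E\sigma_{t,i}^2\le\|h-\mathcal Oh\|_{\mu_j}^2\le n^2\|h^\perp\|_\mu^2 .
$$
Substituting gives the statement. ∎

*Proof of Theorem 5.1.* On every orbit in the support of $\mu_0$, the function $f$ is constant. Hence $Y=f(X)$ there, which proves (i).

Suppose that $R[h]\le\frac14-\frac1n$. The risk $R_0$ of $h$ under $\mu_0$ then satisfies
$$
R_0\le\frac{1/4-1/n}{1-1/n}\le\frac14-\frac1{2n}.
$$
For each $j$, the points $(Z,X_j^0)$ and $(Z,X_j^1)$ have opposite labels, and a fair choice between them has law $\mu_0$. For all real $y,y'$,
$$
\tfrac12\big(y^2+(1-y')^2\big)\ge\tfrac14(1+y-y')^2\ge\tfrac14-\tfrac12|y-y'|. \tag{5.1}
$$
Thus $R_0\ge\frac14-\frac12\Delta_j(h)$, and so
$$
\Delta_j(h)\ge1/n\quad\text{for every }j\in J. \tag{5.2}
$$
By Proposition 5.2, any $j\in J$ with $\epsilon_j(n^{C_1}s)\le1/(24n)$ therefore gives
$$
\|h^\perp\|_\mu\ge\frac1{56\,n^2\,8^j}. \tag{5.3}
$$

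For (ii), put $c=\min\{1/2,c_1/4\}$ and take the least power of two $j$ with $2^{c_1j}\ge24n^{C_1}s$. For large $n$, Assumption 2 applies to this $j$, and
$$
j\le\frac2{c_1}\log_2(24n^{C_1}s)\le n.
$$
So (5.3) holds with $8^j=(ns)^{O(1)}$. The last assertion of (ii) follows from $|\mathcal G|\le4^n$.

For (iii), take a power of two $j$ between $\frac12n^{\delta/2}$ and $n^{\delta/2}$. Both $n^{C_1}s$ and $24n$ are bounded by a polynomial in $j$, so ordinary DDH gives (5.3). Its square exceeds $2^{-n^\delta}$ for large $n$. ∎

### 5.3 Classifiers and Features

Both corollaries use Assumptions 1 and 2, and the constants of Theorem 5.1(ii).

**Corollary 5.3.** Every classifier $h:\mathcal X\to\{0,1\}$ of size $s\le2^{cn}$ with $\mathbb P[h(X)\ne Y]\le\frac12-\frac1n$ satisfies $\mathbb P[h(GX)\ne h(X)]\ge(ns)^{-C}$.

*Proof.* The error of $h$ under $\mu_0$ is at most $\frac12-\frac1{2n}$ and at least $\frac12(1-\Delta_j(h))$. So (5.2) holds, and the proof of Theorem 5.1(ii) applies from that point. Conclude with (1.2). ∎

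**Corollary 5.4.** Let $\varphi$ be an invariant map from $\mathcal X$ to bit strings, computed by a circuit of size $s\le2^{cn}$. Then $R[\rho\circ\varphi]>\frac14-\frac1n$ for every real-valued function $\rho$, efficient or not.

*Proof.* For a string $r$, let $h_r=\langle r,\varphi\rangle\bmod2$. This is an invariant circuit of size $O(s)$. Proposition 5.2 with $j=n$ gives $\Delta_n(h_r)\le6\cdot2^{-c_1n}+2^{-n}$. A uniform $r$ separates any two distinct strings with probability $1/2$, so
$$
\mathbb P\big[\varphi(Z,X_n^0)\ne\varphi(Z,X_n^1)\big]=2\,\mathbb E_r\Delta_n(h_r)\le1/n .
$$
When the two feature strings coincide, the mean loss on the pair is at least $1/4$, by (5.1). Hence $R[\rho\circ\varphi]\ge\frac14(1-\frac1n)^2>\frac14-\frac1n$. ∎

### 5.4 Discussion of Theorem 5.1

Both bounds in part (ii) are tight up to the exponent. Proposition 3.1(a) gives a predictor of size $mn^{O(1)}$ with risk at most $1/n$ and gap at most $1/m$. Summing over the group and rounding to $n$ bits gives a useful invariant predictor of size $|\mathcal G|n^{O(1)}$. Together with the theorem, and after adjusting constants, this proves the display in Section 1.2.

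The lower bound concerns existence, so it applies to the output of any learning algorithm, with any amount of data and training time. On this task, a regulariser that drives the gap of a size-$s$ model below $(ns)^{-C}$ must also drive its risk above $\frac14-\frac1n$. Corollary 5.4 shows that placing a more powerful model on top of invariant features does not help.

## 6 Connections and Extensions

### 6.1 Orbit Averaging and Orbit Representatives

Section 7.1 of [1] relates its two descriptions of invariance by expressing $\mathcal Of$ as an average over cross-sections. Once cost is counted, our assumptions give three distinct possibilities.

1. Orbit representatives are easy to compute, and then so is an invariant predictor that realises nearly all of the gap (Proposition 3.1).
2. Representatives are hard to compute, yet every efficient predictor has an efficient invariant counterpart (Example 3.2).
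3. The orbit average is easy to approximate uniformly to any inverse polynomial accuracy, yet no efficient invariant function is of any use (Theorem 5.1).

### 6.2 Ideas for Future Work

**Natural actions.** Our action is artificial. It is non-linear, and its input space can be sampled but is not known to be efficiently recognisable. Some restriction on the action is unavoidable. For graphs under relabelling, Babai's canonical form [23] and Proposition 3.1(b) make invariance available at quasipolynomial cost. We do not know whether a superpolynomial separation holds for a linear action, such as change of basis on tensors.

**Weaker assumptions.** For exact invariance, Section 4 needs only an efficient action with two orbits that are indistinguishable, have public representatives, and can be recognised with a trapdoor. It would be interesting to remove the trapdoor or the obfuscation.

**The exponent.** We have not optimised $C$. Is there a task on which every useful predictor of size $s$ has gap at least $s^{-1}n^{-O(1)}$, matching test-time augmentation?
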